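# Balanced Group Convolution: A Short Proof of Sharp Approximability Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

Group convolution makes a convolutional layer cheaper by removing the connections between groups of channels. Balanced group convolution restores part of these connections through the mean of the groups, and Lee, Park, and Lee estimated how well it approximates the standard convolution. Their proof passes through two multichannel Young-type inequalities and the analysis of the plain group convolution. In this paper, we give a direct proof that needs none of these. We replace the off-diagonal weight blocks in each row by their average, so that the output error has mean zero and its mean square is a sum of single-channel variances. Under the same assumptions, this argument improves the general estimate by a factor of the order of the number of input channels and gives optimal constants.

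**Keywords:** Convolutional layer, Group convolution, Approximability estimate

## 1. Introduction

The cost of a convolutional layer is proportional to the product of its numbers of input and output channels. Group convolution (GC), used in AlexNet (Krizhevsky et al., 2012), divides this cost by $N$ by splitting the channels into $N$ groups that do not interact. The price is a loss of accuracy when $N$ is large.

Several constructions let the groups communicate again. Zhang et al. (2018) permute the channels between layers, and Wang et al. (2019) learn the grouping. Lee et al. (2022) view GC as a block Jacobi approximation and add a coarse correction. *Balanced group convolution* (BGC), due to Lee et al. (2023), adds a convolution of the mean of the input groups.

The last of these comes with an error estimate. For $n$ input channels and kernels with $K$ parameters, the main theorem of Lee et al. (2023, Theorem 3.6) bounds the normalized mean squared error of BGC by $K(1-1/N)^3$. For independent centered weights, the bound is $K(1-1/N)^2/n$. The original proof is the only one we know of. It repeats the analysis of GC on inputs from which the intergroup mean has been subtracted. We ask the following question:

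> *Can the estimates for BGC be proved directly, without the analysis of GC and the inequalities behind it?*

They can, if we subtract a mean from the weights rather than from the inputs. The input channels then stay independent, and the proof reduces to two elementary facts: variances of independent vectors add, and subtracting the average lowers a sum of squares by an explicit amount.

This paper makes two contributions:

- We give a short, self-contained proof of both BGC estimates under their original assumptions. Its only lemma also yields the estimates for GC.
- The proof gives the smaller bounds $K(1-1/N)/n$ and $K(1-2/N)/n$, and shows that BGC is exact for $N\le2$. We show that both bounds are attained for every $N\ge3$.

Section 2 fixes the notation. Section 3 contains the estimates and their sharpness. Section 4 compares the argument with earlier work, and Section 5 gives concluding remarks.

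## 2. Group convolution

This section recalls the setting of Lee et al. (2023). A single-channel convolution with parameters $w_1,\dots,w_K$ acts on $x\in\mathbb R^D$ by
$$
Wx=\sum_{t=1}^K w_tT_tx .
$$
Each $T_t$ is a shift that uses every entry of $x$ at most once, so $\|T_tx\|\le\|x\|$ in the $\ell^2$-norm. We write $\|\cdot\|_{\mathrm{par}}$ for the $\ell^2$-norm of the parameters of a convolution. The triangle and Cauchy–Schwarz inequalities give
$$
\|Wx\|^2\le\Big(\sum_{t=1}^K|w_t|\Big)^2\|x\|^2\le K\|W\|_{\mathrm{par}}^2\|x\|^2. \tag{2.1}
$$

A *standard convolution* $\mathbf W=[W_{ij}]$ is an $m\times n$ array of single-channel convolutions, with $\|\mathbf W\|_{\mathrm{par}}^2=\sum_{i,j}\|W_{ij}\|_{\mathrm{par}}^2$. For an input $\mathbf x=(x_1,\dots,x_n)$, the $i$th channel of $\mathbf W\mathbf x$ is $\sum_jW_{ij}x_j$.

Given a common divisor $N$ of $m$ and $n$, we split the input and output channels into $N$ equal groups. In block form, $\mathbf x=(\mathbf x^1,\dots,\mathbf x^N)$ and
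$$
(\mathbf W\mathbf x)^k=\sum_{l=1}^N\mathbf W^{kl}\mathbf x^l,\qquad 1\le k\le N.
$$
A *group convolution* $\mathbf W_{\mathrm{gp}}$ is a standard convolution whose off-diagonal blocks are zero.

## 3. Main results

We first recall BGC, then prove the estimates, and finally show that the bounds for BGC cannot be improved.

### 3.1. Balanced group convolution

A BGC is a map $\mathbf W_{\mathrm{bal}}$ of the form
$$
(\mathbf W_{\mathrm{bal}}\mathbf x)^k=\mathbf A^k\mathbf x^k+\mathbf B^k\bar{\mathbf x},\qquad \bar{\mathbf x}=\frac1N\sum_{l=1}^N\mathbf x^l, \tag{3.1}
$$
where $\mathbf A^k$ and $\mathbf B^k$ are arbitrary convolutions from $n/N$ channels to $m/N$ channels. Its $k$th block row has $\mathbf A^k+\mathbf B^k/N$ on the diagonal and $\mathbf B^k/N$ elsewhere. Hence *the BGCs are exactly the standard convolutions whose off-diagonal blocks are equal within each block row.*

### 3.2. Approximability estimate

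Following Lee et al. (2023), the approximability of BGC is
$$
\mathcal E_{\mathrm{bal}}=\mathbb E_{\mathbf W}\Big[\inf_{\mathbf W_{\mathrm{bal}}}\mathbb E_{\mathbf x}\|\mathbf W\mathbf x-\mathbf W_{\mathrm{bal}}\mathbf x\|^2\Big],
$$
and $\mathcal E_{\mathrm{gp}}$ is the same expression with $\mathbf W_{\mathrm{gp}}$ in place of $\mathbf W_{\mathrm{bal}}$. Both are measured against
$$
M=\mathbb E\|\mathbf W\|_{\mathrm{par}}^2\;\mathbb E\|\mathbf x\|^2 .
$$
We take these two moments to be finite, since the estimates are trivial otherwise. The two assumptions below are those of the original paper.

**Assumption 3.1.** The $W_{ij}$ are identically distributed, the $x_j$ are independent and identically distributed (i.i.d.), and $\mathbf W$ is independent of $\mathbf x$.

**Assumption 3.2.** The $W_{ij}$ are i.i.d. with mean zero.

Since $\mathbf W$ and $\mathbf x$ are independent, we may fix $\mathbf W$ without changing the distribution of $\mathbf x$. We put $\mu=\mathbb E x_1$ and $\sigma^2=\mathbb E\|x_1-\mu\|^2$, so that
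$$
\|\mu\|^2+\sigma^2=\frac1n\,\mathbb E\|\mathbf x\|^2. \tag{3.2}
$$
Our only tool is the usual splitting of a second moment into squared mean and variance.

**Lemma 3.3.** *If the channels of $\mathbf x$ are i.i.d., then every fixed convolution $\mathbf R=[R_{ij}]$ satisfies*
$$
\mathbb E_{\mathbf x}\|\mathbf R\mathbf x\|^2\le\|\mathbf R\,\mathbb E\mathbf x\|^2+K\sigma^2\|\mathbf R\|_{\mathrm{par}}^2 .
$$

*Proof.* Each output channel $\sum_jR_{ij}x_j$ is a sum of independent vectors, so the variances add:
$$
\mathbb E_{\mathbf x}\|\mathbf R\mathbf x\|^2=\|\mathbf R\,\mathbb E\mathbf x\|^2+\sum_{i,j}\mathbb E_{\mathbf x}\|R_{ij}(x_j-\mu)\|^2 .
$$
Apply (2.1) to each term of the sum. ∎

For comparison, we first recover the estimates for GC (Lee et al., 2023, Theorem 3.5). They are not used in the proof for BGC.

**Theorem 3.4.** *Under Assumption 3.1, $\mathcal E_{\mathrm{gp}}\le K(1-1/N)^2M$. If Assumption 3.2 also holds, then $\mathcal E_{\mathrm{gp}}\le \frac Kn(1-1/N)M$.*

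*Proof.* The error is zero for $N=1$, so let $N\ge2$. Approximate $\mathbf W$ by its block-diagonal part, and call the remainder $\mathbf R$. The $i$th channel of $\mathbf R\,\mathbb E\mathbf x$ is $(\sum_jR_{ij})\mu$, and
$$
\mathbb E\Big\|\sum_jR_{ij}\Big\|_{\mathrm{par}}^2\le c\sum_j\mathbb E\|R_{ij}\|_{\mathrm{par}}^2 .
$$
Here we may take $c=n(1-1/N)\ge1$ by the Cauchy–Schwarz inequality, and $c=1$ under Assumption 3.2. Lemma 3.3, (2.1), and (3.2) give
$$
\mathcal E_{\mathrm{gp}}\le K\big(c\|\mu\|^2+\sigma^2\big)\,\mathbb E\|\mathbf R\|_{\mathrm{par}}^2\le\frac{cK}{n}\Big(1-\frac1N\Big)M. \qquad ∎
$$

For BGC, the mean term of Lemma 3.3 can be removed altogether. This gives the main result. The rightmost bounds in (3.3) and (3.4) are those of Lee et al. (2023, Theorem 3.6).

**Theorem 3.5.** *Suppose that Assumption 3.1 holds. If $N\le2$, then $\mathcal E_{\mathrm{bal}}=0$. If $N\ge3$, then*
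$$
\mathcal E_{\mathrm{bal}}\le\frac Kn\Big(1-\frac1N\Big)M\le K\Big(1-\frac1N\Big)^3M, \tag{3.3}
$$
*and, when Assumption 3.2 also holds,*
$$
\mathcal E_{\mathrm{bal}}\le\frac Kn\Big(1-\frac2N\Big)M\le\frac Kn\Big(1-\frac1N\Big)^2M. \tag{3.4}
$$

*Proof.* If $N\le2$, each block row has at most one off-diagonal block, so $\mathbf W$ is itself a BGC. For $N\ge3$, form the BGC $\mathbf W_{\mathrm{bal}}$ by replacing the off-diagonal blocks in the $k$th block row of $\mathbf W$ by their average
$$
\mathbf C^k=\frac1{N-1}\sum_{l\ne k}\mathbf W^{kl}.
$$
Every block row of $\mathbf R=\mathbf W-\mathbf W_{\mathrm{bal}}$ sums to zero. All input groups have the same mean, so $\mathbf R\,\mathbb E\mathbf x=0$. Lemma 3.3 and (3.2) therefore give
$$
\mathcal E_{\mathrm{bal}}\le\frac Kn\,\mathbb E\|\mathbf R\|_{\mathrm{par}}^2\;\mathbb E\|\mathbf x\|^2. \tag{3.5}
$$
Every block of $\mathbf W$ has second moment $\beta=\mathbb E\|\mathbf W\|_{\mathrm{par}}^2/N^2$. Expanding the squares, we get
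$$
\mathbb E\|\mathbf R\|_{\mathrm{par}}^2=\sum_{k=1}^N\sum_{l\ne k}\mathbb E\|\mathbf W^{kl}-\mathbf C^k\|_{\mathrm{par}}^2=(N-1)\sum_{k=1}^N\Big(\beta-\mathbb E\|\mathbf C^k\|_{\mathrm{par}}^2\Big). \tag{3.6}
$$
This is at most $N(N-1)\beta$. Under Assumption 3.2, $\mathbf C^k$ is an average of $N-1$ independent centered blocks, so $\mathbb E\|\mathbf C^k\|_{\mathrm{par}}^2=\beta/(N-1)$ and (3.6) equals $N(N-2)\beta$. Inserting these values in (3.5) proves the first inequalities in (3.3) and (3.4). The second ones hold because $1/n\le1/3\le(1-1/N)^2$ and $1-2/N\le(1-1/N)^2$. ∎

**Remark 3.6.** Under Assumption 3.1 alone, GC admits no bound of order $KM/n$. Take $m=n=N$, $K=D=1$, all $W_{ij}=1$, and $\mu=\sigma=1$. With diagonal weight $1+t$, the mean squared error of GC in one channel is $n-1+t^2+(n-1-t)^2$, whose minimum is $(n^2-1)/2$. Since $M=2n^3$, we get $\mathcal E_{\mathrm{gp}}=\frac14(1-n^{-2})M$, whereas $\mathcal E_{\mathrm{bal}}=0$.

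### 3.3. Sharpness

We now check that the short argument loses nothing in the constants.

**Proposition 3.7.** *Let $N\ge3$ divide $m$ and $n$, and consider convolutions with $K$ parameters, periodic padding, and stride one. In each of (3.3) and (3.4), the first inequality is an equality for some distribution with $M>0$ that satisfies the corresponding assumptions.*

*Proof.* Let $x_j=\varepsilon_j\mathbf 1$, where $\mathbf 1\in\mathbb R^D$ is the all-ones vector and the $\varepsilon_j$ are independent uniform signs. Let all $K$ parameters of $W_{ij}$ equal a number $w_{ij}$, with $[w_{ij}]$ independent of $\mathbf x$.

A single-channel convolution multiplies $\mathbf 1$ by the sum of its parameters. Thus, if the entries of a BGC have parameter sums $v_{ij}$, then
$$
\mathbb E_{\mathbf x}\|\mathbf W\mathbf x-\mathbf W_{\mathrm{bal}}\mathbf x\|^2=D\sum_{i,j}(Kw_{ij}-v_{ij})^2 .
$$
The off-diagonal blocks of $[v_{ij}]$ are equal within each block row. Since the average minimizes a sum of squared deviations, the BGC in the proof of Theorem 3.5 is optimal. Its error is $KD\|\mathbf R\|_{\mathrm{par}}^2$, and $D=\mathbb E\|\mathbf x\|^2/n$, so (3.5) is an equality.

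For (3.4), take the $w_{ij}$ to be independent uniform signs. Then (3.6) equals $N(N-2)\beta$.

For (3.3), let $(z_1,\dots,z_{N-1})$ be a uniformly random permutation of $(1,-1,0,\dots,0)$. In each block row, put $w_{ij}=z_s$ throughout the $s$th off-diagonal block and $w_{ij}=z_1$ throughout the diagonal block. The $W_{ij}$ are identically distributed and every $\mathbf C^k$ is zero, so (3.6) equals $N(N-1)\beta$. ∎

## 4. Comparison with existing works

The closest work is Lee et al. (2023). The definition of BGC, the error measure, the assumptions, and the statement of Theorem 3.4 are taken from it. The classical inequality (2.1) is also the starting point of its analysis. Table 1 lists what each proof needs beyond that inequality.

**Table 1.** The two proofs of the estimates for BGC. Bounds are for $\mathcal E_{\mathrm{bal}}/M$.

| | Lee et al. (2023) | This paper |
|---|---|---|
| Multichannel Young-type inequality | needed | not needed |
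| Its refinement for independent centered weights | needed | not needed |
| Analysis of GC | rerun on $\mathbf x^l-\bar{\mathbf x}$ | not needed |
| Elementary variance identities | for $\bar{\mathbf x}$ and $\mathbf x^l-\bar{\mathbf x}$ | Lemma 3.3 and (3.6) |
| Bound under Assumption 3.1 | $K(1-1/N)^3$ | $K(1-1/N)/n$ |
| Bound under both assumptions | $K(1-1/N)^2/n$ | $K(1-2/N)/n$ |

The original proof takes $\mathbf A^k=\mathbf W^{kk}$ and $\mathbf B^k=\sum_{l\ne k}\mathbf W^{kl}$ in (3.1), and writes the error in the $k$th group as $\sum_{l\ne k}\mathbf W^{kl}(\mathbf x^l-\bar{\mathbf x})$. The vectors $\mathbf x^l-\bar{\mathbf x}$ are correlated, so cross terms must be controlled. This is done by the Cauchy–Schwarz inequality for the first estimate, which costs a factor of order $n$, and by independence of the weights for the second. In our proof the cross terms vanish for every fixed $\mathbf W$, and the single inequality (3.5) serves both cases.

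The simplification does not depend on our different choice of $\mathbf A^k$ and $\mathbf B^k$. The residual of the original choice also has zero block row sums, so (3.5) applies to it with
$$
\mathbb E\|\mathbf R\|_{\mathrm{par}}^2=N(N-1)\beta-\frac1N\sum_{k=1}^N\mathbb E\|\mathbf B^k\|_{\mathrm{par}}^2 .
$$
This is at most $N(N-1)\beta$, and it equals $(N-1)^2\beta$ if $N\le2$ or if Assumption 3.2 holds. Both original bounds follow for that choice as well.

The ideas we use have precedents elsewhere. Approximating a matrix while preserving its row sums is the principle of modified incomplete factorizations (Dupont et al., 1968; Gustafsson, 1978). Nagel et al. (2019) remove the mean output error of a quantized layer by correcting its bias vector, and Zhang and Yang (2026) split the error of a pruned layer into mean and covariance terms. Layers that combine a unit with the average of the other units appear in Sukhbaatar et al. (2016). What we add is the observation that preserving block row sums turns the BGC estimates into a variance computation with optimal constants.

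## 5. Conclusion

We proved the approximability estimates for BGC by averaging the off-diagonal weight blocks and adding variances. The resulting bounds $K(1-1/N)/n$ and $K(1-2/N)/n$ imply the original ones and are attained for $N\ge3$, while BGC is exact for $N\le2$. The proof also explains the role of the balancing term: it cancels the contribution of the common input mean to the error.

Like the original theorem, our result concerns one layer with i.i.d. input channels. The channels inside a trained network are generally correlated, and sharp estimates in that setting would have to account for their covariance.
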